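\documentclass[reqno]{amsart}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On a short proof of Chen's bound for matrix eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A18, 15A42, 15A60}
\keywords{Trace, Eigenvalue, Commutator, Cauchy--Schwarz inequality}

\begin{abstract}
Chen bounded the distance from an eigenvalue of a square complex matrix to
the mean of all the eigenvalues, in terms of its geometric multiplicity, the
trace, the Frobenius norm and the self-commutator. We derive his bound from
one algebraic identity and one application of the Cauchy--Schwarz
inequality. The proof is self-contained and uses no matrix decomposition.
\end{abstract}

\maketitle

\section{Introduction}

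The eigenvalues of a matrix lie in discs about their mean whose radii can
be computed from traces \cite{WS1,WS2}. Chen \cite{Chen} gave a radius that
takes into account both the multiplicity of the eigenvalue and the
nonnormality of the matrix. His argument rests on an inequality of Kress,
de Vries and Wegmann \cite{KVW}. This note gives a direct proof, which needs
neither that inequality nor Schur's triangular form, and in which the other
eigenvalues never appear.

All matrices are complex and of size $n\times n$. We write $I$ for the
identity, $A^*$ for the conjugate transpose of $A$,
$\|A\|=\sqrt{\tr(AA^*)}$ for the Frobenius norm, and $[A,B]=AB-BA$. For
vectors, $\langle u,w\rangle=\sum_k u_k\overline{w_k}$ and
$\|u\|^2=\langle u,u\rangle$. As in \cite{Chen}, put
$$\Re_A=\frac{A+A^*}{2},\qquad \Im_A=\frac{A-A^*}{2i},$$
$$q_A=\|A\|^2-\frac{|\tr(A)|^2}{n},\qquad
\Delta_A=\frac{\|[A,A^*]\|^2}{2}.$$
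Expanding the square shows that $q_A=\|A-\frac{\tr(A)}{n}I\|^2$. Adding a
multiple of $I$ to $A$ does not change $\Delta_A$.

\section{Main theorem}

The following statements are Theorems 2.1 and 2.2 of \cite{Chen}.

\begin{theorem}\label{main}
Let $A$ be an $n\times n$ complex matrix. Every eigenvalue $\lambda$ of $A$
of geometric multiplicity $t$ satisfies
\begin{equation}\label{chen}
\left|\lambda-\frac{\tr(A)}{n}\right|\leq
\sqrt{\frac{n-t}{(2n-t)t}}
\sqrt{\frac{n-t}{n}q_A+\sqrt{q_A^2-\frac{(2n-t)t}{n^2}\Delta_A}}.
\end{equation}
\end{theorem}

\begin{theorem}\label{herm}
Let $A$ be an $n\times n$ complex matrix and let $H$ be $\Re_A$ or $\Im_A$.
Every eigenvalue $\lambda$ of $H$ of geometric multiplicity $t$ satisfies
\begin{equation}\label{hermbound}
\left|\lambda-\frac{\tr(H)}{n}\right|\leq\sqrt{\frac{n-t}{nt}q_H}.
\end{equation}
\end{theorem}

\section{Proof of theorem}

To a matrix $X=(x_{ij})$ we attach the vector $v(X)\in\mathbb{C}^{n^2+n^4}$
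whose coordinates are the $n^2$ entries of $X^2$, followed by the $n^4$
numbers
$$\frac{x_{ik}x_{jl}-x_{il}x_{jk}}{\sqrt2},\qquad 1\leq i,j,k,l\leq n.$$

\begin{lemma}\label{identity}
For all $n\times n$ complex matrices $X$ and $Y$,
\begin{equation}\label{inner}
\langle v(X),v(Y)\rangle
=\bigl(\tr(XY^*)\bigr)^2-\tfrac12\tr\bigl([X,Y^*]^2\bigr).
\end{equation}
In particular, $\|v(X)\|^2=\|X\|^4-\Delta_X$.
\end{lemma}

\begin{proof}
Let $Z=XY^*$, so that $z_{ij}=\sum_k x_{ik}\overline{y_{jk}}$. Multiplying
out gives
\begin{equation}\label{binet}
\frac12\sum_{k,l}(x_{ik}x_{jl}-x_{il}x_{jk})
\overline{(y_{ik}y_{jl}-y_{il}y_{jk})}=z_{ii}z_{jj}-z_{ij}z_{ji}.
\end{equation}
Summing over $i,j$ and including the first $n^2$ coordinates, we get
$$\langle v(X),v(Y)\rangle=(\tr Z)^2-\tr(Z^2)+\tr\bigl(X^2(Y^*)^2\bigr).$$
This is \eqref{inner}, because
$\tr([X,Y^*]^2)=2\tr(Z^2)-2\tr(X^2(Y^*)^2)$ by cyclicity of the trace.
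For the last assertion, take $Y=X$ and note that $[X,X^*]$ is Hermitian.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{main}}]
Let $P$ be the orthogonal projection onto $\ker(\lambda I-A)$, so that
$P=P^*=P^2$, $\tr(P)=t$ and $AP=\lambda P$. Put
$$X=A-\frac{\tr(A)}{n}I,\qquad Y=P-\frac tnI,\qquad
\mu=\lambda-\frac{\tr(A)}{n}.$$
Since $\tr(X)=0$, we have $\tr(XY^*)=\tr(XP)=t\mu$. The commutator
$$[X,Y^*]=AP-PA=P(\lambda I-A)$$
has square zero, since $(\lambda I-A)P=0$. Also $\Delta_Y=0$, since $Y$ is
Hermitian. Lemma \ref{identity} therefore gives
$$\langle v(X),v(Y)\rangle=t^2\mu^2,\qquad
\|v(X)\|^2=q_A^2-\Delta_A,\qquad
\|v(Y)\|=\|Y\|^2=\frac{t(n-t)}{n}.$$
In particular $q_A^2\geq\Delta_A$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{strong}
|\mu|^2\leq\frac{n-t}{nt}\sqrt{q_A^2-\Delta_A}.
\end{equation}
Write $\rho=\sqrt{q_A^2-\Delta_A}$. As $\Delta_A\geq0$ and
$(2n-t)t\leq n^2$, the right side of \eqref{strong} is
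$$\frac{n-t}{(2n-t)t}\left(\frac{n-t}{n}\rho+\rho\right)
\leq\frac{n-t}{(2n-t)t}
\left(\frac{n-t}{n}q_A+\sqrt{q_A^2-\frac{(2n-t)t}{n^2}\Delta_A}\right).$$
Taking square roots gives \eqref{chen}.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{herm}}]
Apply \eqref{strong} to $H$, for which $\Delta_H=0$.
\end{proof}

\begin{remark}
The same proof gives \eqref{strong} and \eqref{chen} when $t$ is the
algebraic multiplicity. Let $P$ be the orthogonal projection onto the
generalized eigenspace of $\lambda$. Then $\tr(P)=t$, $\tr(AP)=t\lambda$ and
$AP=PAP$, so $[A,P]=-PA(I-P)$ again has square zero.
\end{remark}

\begin{remark}
We compare the argument with earlier ones. Kress, de Vries and Wegmann
\cite{KVW} proved that the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$
satisfy
\begin{equation}\label{kvw}
\sum_{j=1}^n|\lambda_j|^2\leq\sqrt{\|A\|^4-\Delta_A}.
\end{equation}
Chen \cite{Chen} quotes \eqref{kvw}, deduces an inequality between trace and
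rank, applies it to $\lambda I-A$, and solves a quadratic inequality.

The shortest route we know through published results is to apply
\eqref{kvw} to $A-\frac{\tr(A)}{n}I$ and to combine it with Samuelson's
inequality \cite{Sam} in the weighted form
\begin{equation}\label{sam}
\left|\lambda-\frac{\tr(A)}{n}\right|^2\leq
\frac{n-t}{nt}\sum_{j=1}^n\left|\lambda_j-\frac{\tr(A)}{n}\right|^2
\end{equation}
(apply \cite[Lemma 1.2]{SKS} to real and imaginary parts). This also yields
\eqref{strong}. For $t=1$ the combination appears in
\cite[Theorem 2.4 and the display after it]{SKS}, and discs of the same kind
are studied in \cite{WS2,ZJ}. Thus, although \eqref{strong} is strictly
sharper than \eqref{chen} for nonnormal $A$, we do not claim it as a new
bound.

Both routes need a proof of \eqref{kvw}, followed by a second estimate that
isolates one eigenvalue from the whole spectrum. Here these two steps are
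replaced by a single pairing of the centered matrix with the centered
projection onto the eigenspace. That pairing is the contribution of this
note. The expansion \eqref{binet} is the classical Cauchy--Binet identity
for $2\times2$ minors, that is, for second compound matrices. Second
compounds are also used for commutator estimates in \cite{BW}.

Finally, \eqref{kvw} can itself be recovered from Lemma \ref{identity}, at
the cost of the Schur triangularization that the proof above avoids. Let $X$
be an upper triangular matrix unitarily similar to $A$, and let $Y$ be its
diagonal part. Then $[X,Y^*]$ is strictly upper triangular and
$\tr(XY^*)=\|Y\|^2=\sum_j|\lambda_j|^2$. The Cauchy--Schwarz inequality
reads $\|Y\|^4\leq\|Y\|^2\sqrt{\|A\|^4-\Delta_A}$, which gives \eqref{kvw}.
\end{remark}

\end{document}
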